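# Self-respect under peer comparison: Relative performance pay and workers' rents in the gig economy

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the gig economy model of Bihary, Csóka, Kerényi and Szimayer, a worker refuses any contract worth less than an average of his past payoffs, and under moral hazard this earns him a rent. We determine how much of that rent survives when the average also includes the payoffs of his peers. Outputs are independent, effort is chosen myopically, and wage demands start at their floor. The employer may use any history-dependent policy of layoffs and linear contracts with bounded shares. For a strongly connected comparison network, a patient employer and small noise, the rent has one of exactly four orders of magnitude, and an algebraic criterion decides which. If the only restriction on shares is that pay be at most $\sqrt2$ times as volatile as output, the single worker's order survives exactly when one worker holds more than half of the influence in the network. Otherwise every nearly optimal policy uses relative performance pay, although there is no common shock to filter. For doubly stochastic networks with a common peer weight below an explicit threshold, and for small noise, one formula gives the rent at every discount rate, up to constants that do not depend on the size or shape of the network.

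**Keywords:** Gig economy, Behavioral contract theory, Multi-agent moral hazard, Social comparison, Relative performance evaluation, Pay transparency

**JEL Classification:** C61, D85, D86, D91, J33, J41

## 1 Introduction

Gig workers seldom judge an offer in isolation. Couriers compare earnings while they wait for orders, drivers post their receipts online, and transparency rules add to what they know about each other. Information about the pay of peers affects job satisfaction and the willingness to work (Card et al., 2012; Breza et al., 2018). Employers compare workers too, through rankings and contests. This paper studies how the two kinds of comparison interact, and who gains.

Bihary, Csóka, Kerényi and Szimayer (2019), hereafter BCKS, model a worker (he) whose self-respect takes the form of a *reference value*. It is an exponentially weighted average of his past net payoffs, bounded below by a floor, and he rejects offers that fall short of it. BCKS interpret this rule as a protection of the worker's standard of living. With observable effort the protection fails, because the employer (she) can hold the reference value at the floor with a fixed wage. With hidden effort she has to pay for output. Noise then lifts the reference value off the floor, she rations jobs to contain it, and the worker earns a rent. Their analysis concerns one worker who looks only at his own past.

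We let each of $n$ workers average over his own payoffs and those of his peers, with weights given by a comparison network. The employer may tie each wage to every output and may lay off any set of workers at any time. Her problem is then an $n$-dimensional stochastic control problem with controlled and possibly degenerate volatility.

Our main contribution is to find the order of the workers' rent in this problem, over all history-dependent policies, together with policies that attain it. The mechanism is as follows. Comparison pulls the reference values toward a common level, which we call the *wage norm*. Individual deviations from the norm fade, whereas shocks to the norm persist. Relative performance pay can give every worker full incentives while cancelling the shocks to the norm. When it does, the workers lose the part of their rent that came from accumulated luck.

This is a new reason for relative performance pay. In the classical theory, a peer's output enters a contract because it is informative, so independent outputs call for individual contracts (Holmström, 1982; Green and Stokey, 1983). Malcomson (1984) uses tournaments to fix the wage bill when performance cannot be verified. Social preferences also make contracts interdependent (Itoh, 2004; Bartling, 2011; Elie and Possamaï, 2019). The closest paper of this kind is DeMarzo and Kaniel (2023), where contracts on a peer network insure risk-averse agents against relative wage risk, so that pay can load positively on peer output. Our workers are risk-neutral, comparison affects only their future participation, and negative loadings hedge the employer. Cullen and Pakzad-Hurson (2023) show that transparency can lower wages through a different channel, bargaining under private information.

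Mathematically, noisy averaging above a floor resembles the harness process with a wall of Ferrari et al. (2004). We borrow their comparison with the unreflected process. Logarithmic heights, and lower bounds by a change of measure, are familiar from entropic repulsion (Bolthausen et al., 1995). Confining a diffusion by tangential noise is an idea from stochastic viability (Aubin and Da Prato, 1990). The additional difficulty here is that our lower bounds must hold against an employer who adapts both the covariance of the noise and the layoffs to the whole history.

Our first result concerns a fixed strongly connected network and any compact set of permitted share matrices that contains the individual contract. Let $\lambda$ be the fraction of the surplus that the employer may waste, plus her normalized discount rate. As $\lambda\to0$, the least normalized rent is of order
$$0,\qquad 1,\qquad \sqrt{\log(1/\lambda)}\qquad\text{or}\qquad \lambda^{-1/2},$$
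depending on which combinations of reference values she can hedge (Proposition 1). The worker of BCKS belongs to the last case. If the only restriction is a cap on pay volatility, at $\sqrt2$ times output volatility or more, a network belongs to that case exactly when it has a sufficiently influential wage leader. If negative shares are banned, every such network belongs to it (Proposition 2).

Our second result is uniform over networks. Suppose that only such a cap applies, that the network is doubly stochastic, and that all workers put the same weight $\theta$ on their peers, with $\theta$ bounded away from an explicit upper threshold. For small noise, every nearly optimal policy leaves a rent per worker of order
$$\sigma\sqrt{\kappa}\,\sqrt{\frac{\log(2+\theta/\lambda_*)}{\theta+\lambda_*}},\qquad \lambda_*=\frac{\rho}{\kappa}+\left(4\alpha^2\kappa\sigma^2\right)^{1/3}$$
(Propositions 3 and 4). Here $\sigma$ is output volatility, $\kappa$ the workers' sensitivity, $\alpha$ their effort cost and $\rho$ the employer's discount rate. The number of workers and the shape of the network affect only a bounded factor.

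## 2 Model setup

There are $n\ge1$ risk-neutral workers and one risk-neutral principal. Let $B$ be an $n$-dimensional standard Brownian motion on a filtered probability space satisfying the usual conditions. The *output* and the *wage* of worker $i$ follow
$$dX_i=\chi_i\,(a_i\,dt+\sigma\,dB_i),\qquad dW_i=\chi_i\Big(f_i\,dt+\sum_j s_{ij}\,dX_j\Big).$$
Here $\chi_i\in\{0,1\}$ indicates employment, $a_i\ge0$ is hidden effort, $f_i\in\mathbb R$ is fixed pay, and $s$ is the *share matrix*. A negative share $s_{ij}$ is *relative performance pay*.

For $\bar s\ge1$, let
$$\mathcal C_{\bar s}=\Big\{s:\ s_{ii}\ge0\ \text{ and }\ \sum_j s_{ij}^2\le\bar s^2\ \text{ for all } i\Big\}.$$
In this set, no wage is more than $\bar s$ times as volatile as a worker's output. The principal chooses $s$ from a compact set $\mathcal C\subseteq\mathcal C_{\bar s}$ that contains the identity $I$. The shares actually in force are $A=\operatorname{diag}(\chi)\,s\,\operatorname{diag}(\chi)$.

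Effort costs $\alpha a_i^2/2$. As in BCKS, a worker maximizes his instantaneous expected payoff, so $a_i=A_{ii}/\alpha$. The vector of accumulated *net payoffs*, wages less effort costs, satisfies
$$dU=u\,dt+\sigma A\,dB .$$
An idle worker has $u_i=0$. For an employed worker, the principal can set $u_i$ freely through $f_i$.

Comparison is described by a row-stochastic matrix $P$, where $P_{ij}$ is the weight that worker $i$ puts on the payoff of worker $j$. The *reference values* follow
$$dR=\kappa\,(P\,dU-R\,dt)+dL,\qquad R(0)=0. \tag{1}$$
Each $L_i$ is continuous and nondecreasing, keeps $R_i\ge0$, and increases only when $R_i=0$. This is the costless reflection at the floor used by BCKS. Worker $i$ accepts an offer if and only if $u_i\ge R_i$.

A *policy* is a progressively measurable process $(\chi,s,u)$, with $u$ locally integrable, such that $u_i\ge R_i$ when $\chi_i=1$ and $u_i=0$ when $\chi_i=0$. Write
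$$\langle F\rangle=\rho\,E\int_0^\infty e^{-\rho t}F(t)\,dt$$
for the discounted average of a process $F$.

Let $S=1/(2\alpha)$ and $\Delta_i=(1-A_{ii})^2$. Worker $i$ produces the expected surplus $S(1-\Delta_i)$. We define the *rent* and the *waste* of a policy by
$$\hat u=\frac1n\sum_i\langle u_i\rangle,\qquad \hat\Delta=\frac1n\sum_i\langle\Delta_i\rangle .$$
Waste includes both distorted effort and unemployment, since $\Delta_i\ge1-\chi_i$. The principal's profit per worker is $\hat p=S-S\hat\Delta-\hat u$, and her value is $V=\sup\hat p$. With observable effort she could pay fixed wages, keep $R=0$ and earn $S$. We therefore call $S-\hat p$ her *loss*.

**Remark 1.** For $n=1$ and $\mathcal C=[0,\bar s]$, $V$ is the second-best value of BCKS at the floor. Our averages are discounted from that state, so they differ from the stationary averages that BCKS study numerically. Our lower bounds allow the principal to use all information in the filtration. The policies behind our upper bounds use only past output.

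Measure time in units of $1/\kappa$, and measure $R$ and $u$ in units of $\sigma\sqrt\kappa$. Then (1) holds with $\kappa=\sigma=1$, and the discount rate becomes $r=\rho/\kappa$. Hence the *least normalized rent*
$$\omega(\delta,r)=\inf\Big\{\frac{\hat u}{\sigma\sqrt\kappa}:\ \hat\Delta\le\delta\Big\}$$
depends only on $\delta$, $r$, $P$ and $\mathcal C$, and
$$S-V=\inf_{\delta\ge0}\left\{S\delta+\sigma\sqrt\kappa\;\omega(\delta,r)\right\}. \tag{2}$$
We write $|\cdot|$ for the Euclidean norm, and $x\asymp y$ when $cy\le x\le Cy$ for positive constants $c$ and $C$.

## 3 Bounds for the principal's stochastic control problem

By (2), the principal trades waste against rent along the curve $\omega$. We first determine the order of this curve for a given network. We then give bounds that hold uniformly over networks. All proofs are in the Appendix.

### 3.1 A given network

Suppose that $P$ is irreducible, and let $\pi$ be the probability vector with $\pi^\top P=\pi^\top$. As in DeGroot (1974), $\pi_i$ measures the *influence* of worker $i$. The wage norm is $\pi^\top R$.

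The *efficient* share matrices form the set $\mathcal A=\{s\in\mathcal C: s_{ii}=1\text{ for all }i\}$. We say that $A\in\mathcal A$ *hedges* a vector $\ell\in\mathbb R^n$ if $\ell^\top PA=0$, so that $\ell^\top R$ receives no noise. The least volatility of the norm under efficient contracts is
$$v=\min_{A\in\mathcal A}|\pi^\top A| .$$

**Proposition 1.** *Let $P$ be irreducible. Exactly one of the following cases occurs. The estimates hold for all $\delta\ge0$ and $r>0$ with $\lambda=\delta+r$ sufficiently small. The constants and the bound on $\lambda$ depend only on $P$ and $\mathcal C$.*

*(i) Some $A\in\mathcal A$ has $PA=0$. Then $\omega(\delta,r)=0$.*

*(ii) Case (i) fails, but for every $\ell$ some $A\in\mathcal A$ hedges both $\pi$ and $\ell$. Then $\omega(\delta,r)\asymp1$.*

*(iii) We have $v=0$, but for some $\ell$ no $A\in\mathcal A$ hedges both $\pi$ and $\ell$. Then $\omega(\delta,r)\asymp\sqrt{\log(1/\lambda)}$.*

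*(iv) We have $v>0$. Then $\omega(\delta,r)\asymp\lambda^{-1/2}$.*

*In every case, $\sqrt{2r}\,\omega(\delta,r)\to v$ as $r\to0$ and $\delta/r\to0$.*

In case (i), hidden effort costs the principal nothing. In case (ii), she keeps the rent bounded without any waste, by repeatedly changing who is measured against whom. In case (iii), she can remove the noise from the norm, but rare runs of bad luck still take workers to the floor, and each such visit raises the norm. In case (iv), the norm itself diffuses. The single worker has $v=1$, so the last statement identifies $v$ as the fraction of his rent that survives in the network, in that limit.

The next proposition computes $v$ in two natural settings. Let $\pi_*=\max_i\pi_i$ and $\beta=\sqrt{\bar s^2-1}$.

**Proposition 2.** *Let $P$ be irreducible.*

*(a) If $\mathcal C=\mathcal C_{\bar s}$ and $\bar s\ge\sqrt2$, then $v=\big(\pi_*-\beta(1-\pi_*)\big)^+$. For $\bar s=\sqrt2$ this is $(2\pi_*-1)^+$.*

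*(b) If all matrices in $\mathcal C$ are nonnegative, then $v=|\pi|$.*

*(c) If $P$ is invertible, then cases (i) and (ii) do not occur.*

With $\bar s=\sqrt2$, the single worker's order thus survives exactly when someone holds a strict majority of the influence. For two workers with positive peer weights $\theta_1$ and $\theta_2$, we get $v=|\theta_1-\theta_2|/(\theta_1+\theta_2)$. Equal weights give $v=0$, however small they are.

**Remark 2.** All four cases occur. Place eight workers on a ring, each with weight $1/2$ on himself and $1/4$ on each neighbor. The kernel of $P$ is spanned by $z=(1,-1,\dots,1,-1)^\top$. The only matrix with unit diagonal and $PA=0$ is $zz^\top$, so $\mathcal C_{\bar s}$ gives case (i) exactly when $\bar s^2\ge8$.

For $\bar s^2=7$ it gives case (ii). To see this, let $\Pi$ be the orthogonal projection onto the span of $\pi$ and $P^\top\ell$. At most three indices have $\Pi_{jj}>1/2$. For these, take $z_jz$ as column $j$ of $A$. For the others, take column $j$ of $I-\Pi$ divided by $1-\Pi_{jj}$. This matrix hedges $\pi$ and $\ell$, and its squared row norms are at most $3+4$.

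By Proposition 2, the ring with weights $2/3,1/6,1/6$ and $\bar s\ge\sqrt2$ gives case (iii), and banning negative shares gives case (iv).

### 3.2 Networks of any size

The constants in Proposition 1 depend on the network, so it says little about large platforms or weak comparisons. To cover these, let $n\ge2$ and
$$P=(1-\theta)I+\theta Q,\qquad \theta\in[0,1],$$
where $Q$ is row-stochastic with zero diagonal. We call $\theta$ the *peer weight*. The network need not be connected. It is *balanced* if $Q$ is doubly stochastic, which holds in particular when $Q$ is symmetric. Define
$$\Omega_\theta(\lambda)=\sqrt{\frac{\log(2+\theta/\lambda)}{\theta+\lambda}} .$$

A *short-time policy* uses one constant efficient share matrix and meets wage demands exactly. It either never lays anyone off, or lays everyone off together on a fixed periodic schedule.

**Proposition 3.** *Let $\mathcal C=\mathcal C_{\bar s}$. In each case below there are positive constants $c$, $C$ and $\delta_0$, depending only on $\bar s$ and $\theta_0$, such that the bounds hold for all $n\ge2$, $\theta\in[0,\theta_0]$, $\delta\in[0,\delta_0]$ and $r>0$.*

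*(a) If $\bar s\ge\sqrt2$ and $\theta_0<1/(1+\beta)$, then every balanced network satisfies*
$$c\,\Omega_\theta(\delta+r)\le\omega(\delta,r)\le C\,\Omega_\theta(\delta+r).$$

*(b) If $\bar s>\sqrt2$ and $\theta_0<1/(1+\bar s)$, then every network $Q$ satisfies*
$$c\,(\theta+\delta+r)^{-1/2}\le\omega(\delta,r)\le C\,\Omega_\theta(\delta+r).$$

*Both upper bounds hold for all $\theta\in[0,1]$ and are achieved by short-time policies. In (a), the share matrix is $I-Q$.*

The contract $I-Q$ pays each worker his own output minus the average output of the people he compares himself with. Targeted layoffs, adaptive shares and the deliberate transfer of extra risk can lower the rent further by at most a constant factor.

The restrictions matter. For $\bar s=\sqrt2$, the threshold $1/2$ in (a) is sharp: if workers compare in pairs and $\theta=1/2$, then $P(I-Q)=0$ and the rent is zero. The logarithm cannot be added to the lower bound in (b). If everyone else compares himself with worker 1, the principal can dismiss that worker at a waste of $1/n$ and pay the others individually. They then satisfy $dR_i=-\theta R_i\,dt+(1-\theta)\,dB_i+dL_i$ in normalized units, so the rent is at most $(2\theta)^{-1/2}$.

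## 4 Peer weight and the division of the surplus

We now let the principal choose the waste as well. Define the relative size of the noise, and an effective discount rate, by
$$\varepsilon=\frac{\sigma\sqrt\kappa}{S},\qquad \lambda_*=r+\varepsilon^{2/3}.$$
A policy is *nearly optimal* if its loss is at most $2(S-V)$.

**Proposition 4.** *(a) Under the assumptions of Proposition 3(a), there is $\varepsilon_0>0$ such that, for $\varepsilon\le\varepsilon_0$ and all $\rho>0$, every nearly optimal policy satisfies*
$$\hat u\;\asymp\;S-V\;\asymp\;\sigma\sqrt\kappa\;\Omega_\theta(\lambda_*). \tag{3}$$
*A short-time policy with shares $I-Q$ has a loss of the same order. The constants and $\varepsilon_0$ depend only on $\bar s$ and $\theta_0$.*

*(b) Fix an irreducible $P$ and a set $\mathcal C$, and let $\lambda_*$ be sufficiently small. Then (3) holds, with constants depending on $P$ and $\mathcal C$, when $\Omega_\theta(\lambda_*)$ is replaced by $0$, $1$, $\sqrt{\log(1/\lambda_*)}$ or $\lambda_*^{-1/2}$ in cases (i) to (iv), respectively. In cases (i) to (iii), every nearly optimal policy uses negative shares with positive probability.*

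*(c) In the setting of (b), if $r\to0$ and $\varepsilon^{2/3}/r\to0$, then*
$$S-V=\big(v+o(1)\big)\,\frac{\sigma\kappa}{\sqrt{2\rho}} .$$

Part (a) locates the point at which comparison starts to matter. Relative to workers who ignore each other, the rent is multiplied by a factor of order
$$\sqrt{\frac{\log(2+\theta/\lambda_*)}{1+\theta/\lambda_*}} .$$
This factor stays bounded away from zero exactly when $\theta=O(\lambda_*)$. Greater patience and more accurate monitoring both lower $\lambda_*$, so a smaller amount of comparison is then enough to erode the rent.

For example, suppose that $r\le\varepsilon^{2/3}$ and let $\varepsilon\to0$. Workers who ignore each other receive a share of the surplus of order $\varepsilon^{2/3}$. With any fixed $\theta\in(0,\theta_0]$, their share is of order $\varepsilon\sqrt{\log(1/\varepsilon)}$.

Parts (b) and (c) separate two effects in a fixed network. Averaging alone dilutes individual luck and, in the limit of part (c), multiplies the principal's loss by $|\pi|$. The change in the order of magnitude requires negative shares.

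## 5 Conclusion

The protection that self-respect gives a gig worker depends on whose experience it rests on. When workers look at each other, and none of them dominates the network, a patient employer with small output noise can hedge their common wage demand by setting them against each other. In a fixed strongly connected network, a ban on negative shares restores the single worker's order of rent. The effects of pay transparency and of rules on contract form should therefore be assessed together.

Apart from the zero-rent case and the limits involving $v$, our results identify orders of magnitude and do not give exactly optimal policies. They also assume linear averaging and myopic effort. Workers who compare themselves only with better-paid peers, or who coordinate their effort, lie outside the model.

## Appendix

We work in normalized units, so $\kappa=\sigma=1$ and the discount rate is $r$. We write $\lambda=\delta+r$, and $M_i$ for row $i$ of a matrix $M$. Products and powers of vectors are taken coordinatewise. The *drift* of a process is its $dt$ term, not counting reflection. Constants $c,C>0$ may change from line to line.

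We use three elementary facts. First, suppose that $F(0)=0$ and $dF=b\,dt+dJ+dN$, where $J$ is nondecreasing, $N$ is a martingale, and $E|b|$ and $EJ$ grow at most polynomially. With $\langle\dot J\rangle=rE\int_0^\infty e^{-rt}dJ$, Fubini's theorem gives
$$r\langle F\rangle=\langle b\rangle+\langle\dot J\rangle. \tag{4}$$
Second, for all vectors $x$ and $z$,
$$2x_i(Pz)_i\le x_i^2+(Pz^2)_i. \tag{5}$$
Third, because $e^{t(P-I)}$ is stochastic,
$$m(0)=0,\quad \dot m\le(P-I)m-\mu m+k\mathbf 1\quad\Longrightarrow\quad m_i(t)\le k\int_0^te^{-\mu\tau}d\tau. \tag{6}$$
We apply Itô's formula in its standard extension to $C^1$ functions with piecewise continuous second derivative.

### Preliminary lemmas

**Lemma 1.** *(a) Every policy can be replaced by one with the same $(\chi,s)$, no higher rent, and $u=\chi R$. For such a policy,*
$$dR=\big(P(\chi R)-R\big)dt+PA\,dB+dL \tag{7}$$
*and $E R_i(t)^2\le\bar s^2t$.*

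*(b) Suppose in addition that $\chi\equiv\mathbf 1$. Let $dG=(P-I)G\,dt+PA\,dB$ with $G(0)=0$. Then*
$$R_i(t)\le G_i(t)+\sup_{\tau\le t}\max_j\big(-G_j(\tau)\big).$$

*Proof.* (a) The drift in (7) and the reflection map are Lipschitz. So for the given $(\chi,A)$, equation (7) has a unique adapted solution $R'$, with locally bounded second moments. Let $R$ belong to the original policy. The difference $R'-R$ has finite variation. Where $R_i'>R_i$, the process $L_i'$ is flat. Since $u\ge\chi R$, we get
$$d(R_i'-R_i)^+\le\big(P(R'-R)^+\big)_i\,dt.$$
Gronwall's inequality gives $R'\le R$, hence $\chi R'\le u$. The moment bound follows from Itô's formula, (5) and (6), because $R_i'\,dL_i'=0$ and $|(PA)_i|\le\bar s$.

(b) Fix $t$, and let $g\ge0$ be the supremum in the statement. The process $D=R-G$ satisfies $dD=(P-I)D\,dt+dL$. On $[0,t]$, $L_i$ is flat where $D_i>g$. Gronwall's inequality applied to $\sum_i(D_i-g)^+$ gives $D\le g\mathbf 1$. ∎

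From now on all policies satisfy (7), and $y=(\mathbf 1-\chi)R$ is the vector of unmet wage demands. The next three lemmas supply the lower bounds.

**Lemma 2.** *Let $Z=\ell^\top R$ for a probability vector $\ell$. Suppose that its drift is at least $-(\eta+\iota)Z$, where $\eta\ge0$ is constant and $\iota$ is a $\{0,1\}$-valued process. Then for every $x>0$,*
$$\big\langle|\ell^\top PA|^2\big\rangle\le2\big(\eta+\langle\iota\rangle+r\big)x^2+2\bar s^2\Big(\langle\iota\rangle+\frac{\langle(1-\iota)Z\rangle}{x}\Big).$$

*Proof.* Let $\phi(0)=0$ and $\phi'(z)=\min\{z,(2x-z)^+\}$ for $z\ge0$. Then $\phi\le x^2$, $0\le z\phi'(z)\le x^2$, and $\phi''\ge1-2\cdot\mathbb 1_{z>x}$ almost everywhere. Reflection contributes a nonnegative term to $d\phi(Z)$. By (4),
$$rx^2\ge-\big(\eta+\langle\iota\rangle\big)x^2+\tfrac12\big\langle|\ell^\top PA|^2\big\rangle-\bar s^2\langle\mathbb 1_{Z>x}\rangle .$$
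Finally, $\mathbb 1_{Z>x}\le\iota+(1-\iota)Z/x$. ∎

**Lemma 3.** *Let $\pi$ be a probability vector with $\pi^\top P=\pi^\top$, and let $\nu=\sum_i\pi_i\langle1-\chi_i\rangle$. Then*
$$\langle\pi^\top y\rangle\le\bar s\sqrt\nu,\qquad \langle\pi^\top\dot L\rangle=\langle\pi^\top y\rangle+r\langle\pi^\top R\rangle\le\bar s\sqrt{\nu+r}.$$

*Proof.* The drift of $\pi^\top R$ is $-\pi^\top y$, so (4) gives the identity. By (5) and the invariance of $\pi$, the drift of $\sum_i\pi_iR_i^2$ is at most
$$\sum_i\pi_i(\chi_iR_i^2-R_i^2)+\bar s^2=\bar s^2-\sum_i\pi_iy_i^2 .$$
Reflection contributes nothing, so (4) gives $\sum_i\pi_i\big\langle(1-\chi_i+r)R_i^2\big\rangle\le\bar s^2$. Both inequalities now follow from the Cauchy–Schwarz inequality. ∎

Lemma 3 says that the floor can push only a little when waste and discounting are small. The next lemma says that it must push unless reference values are high.

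**Lemma 4.** *Let $0\le Y\le H$ be continuous adapted processes with $\langle H\rangle<\infty$, and let $J$ be continuous, adapted and nondecreasing. Suppose that*
$$dY\le\eta H\,dt+q^\top dB+dJ,\qquad dH\le\eta H\,dt+h^\top dB+dJ,$$
*where $|q|,|h|\le K$ and $\eta\ge r$. For $0<\gamma\le K$, there are $c,C>0$ depending only on $K$ and $\gamma$ such that*
$$\eta^{-1/2}\langle\dot J\rangle+\langle\mathbb 1_{|q|<\gamma}\rangle\ge c\exp\big(-C\eta\langle H\rangle^2\big).$$

*Proof.* Put
$$T=\frac{\gamma}{8K\eta},\qquad m=2\langle H\rangle+2K\sqrt T,\qquad k=\frac{16m}{\gamma T}.$$
Fix $t$. Let $\mathcal E_t$ be the event that $J(t+T)-J(t)\ge m$, or that $|q|<\gamma$ on at least half of $[t,t+T]$.

Let $\xi=kq/|q|$ at those times in $[t,t+T]$ at which $|q|\ge\gamma$, and let $\xi=0$ otherwise. By Girsanov's theorem, $\tilde B=B+\int\xi\,d\tau$ is a Brownian motion under a measure $\tilde{\mathbb P}$ that agrees with $\mathbb P$ on $\mathcal F_t$. The conditional second moment of its density is at most $e^{k^2T}$.

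By Doob's inequality, with conditional $\tilde{\mathbb P}$-probability at least $1-2K^2T/m^2\ge1/2$, both $\int_t q^\top d\tilde B$ and $\int_t h^\top d\tilde B$ stay in $[-m,m]$ up to time $t+T$. Suppose that this happens, that $H(t)\le m$, and that $\mathcal E_t$ fails. Since $\eta T\le1/8$, Gronwall's inequality gives $H\le2(3m+kKT)$ on $[t,t+T]$. Therefore
$$Y(t+T)\le3m+2\eta T(3m+kKT)-\tfrac12k\gamma T<4m-\tfrac14k\gamma T=0,$$
which is impossible. Thus $\tilde{\mathbb P}(\mathcal E_t\mid\mathcal F_t)\ge1/2$ on $\{H(t)\le m\}$. By the Cauchy–Schwarz inequality,
$$\mathbb P(\mathcal E_t)\ge\tfrac14e^{-k^2T}\,\mathbb P\big(H(t)\le m\big).$$

Integrate against $re^{-rt}dt$ and note that $\langle\mathbb 1_{H\le m}\rangle\ge1/2$. Bounding $\mathbb P(\mathcal E_t)$ from above by Markov's inequality, we obtain
$$\tfrac18e^{-k^2T}\le e^{rT}\Big(\frac Tm\langle\dot J\rangle+2\langle\mathbb 1_{|q|<\gamma}\rangle\Big).$$
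The claim follows, since $rT\le1/8$, $T/m\le C\eta^{-1/2}$ and $k^2T\le C(1+\eta\langle H\rangle^2)$. ∎

The last lemma supplies the upper bounds.

**Lemma 5.** *For $A\in\mathcal A$ and $\delta\in[0,1]$, there is a short-time policy with shares $A$ and waste at most $\delta$ that has the following properties, where $C$ is an absolute constant.*

*(a) Its rent is at most $C\bar s\lambda^{-1/2}$.*

*(b) Suppose that $\eta>0$ and $K\ge\bar s$ satisfy, for all $i$,*
$$1-P_{ii}\le\eta,\qquad \int_0^\infty\big|(e^{t(P-I)}PA)_i\big|^2dt\le\frac{K^2}{\eta}. \tag{8}$$
*Then its rent is at most $CK\,\Omega_\eta(\lambda)$.*

*Proof.* Let $\mu=\lambda/4$. If $r\ge\delta$, employ everyone at all times and set $g(t)=e^{-\mu t}$.

If $r<\delta$, alternate one unit of work with $\mu$ units of general layoff, starting with work. The waste is at most $\mu\le\delta$, and each layoff multiplies $R$ by $e^{-\mu}$. In this case let $t$ count working time only, and set $g(t)=e^{-\mu(t-\lfloor t\rfloor)}$. The increments of $B$ during working time form a Brownian motion, again denoted by $B$.

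In both cases $\tilde R=gR$ is continuous and solves the reflected equation
$$d\tilde R=\Lambda\tilde R\,dt+gPA\,dB+d\tilde L,\qquad \Lambda=P-I-\mu I .$$
The rent is at most $2\sup_{i,t}E\tilde R_i(t)$, because $\mu\le r/2$ in the first case and $g\ge1/2$ in the second.

(a) Itô's formula, (5) and (6) give $E\tilde R_i^2\le\bar s^2/(2\mu)$.

(b) If $\mu>\eta$, the claim follows from (a). So let $\mu\le\eta$, and put
$$b=K/\sqrt\eta,\qquad m=\sqrt{\log(2+\eta/\mu)}\ge1.$$
Let $dG=\Lambda G\,dt+gPA\,dB$ with $G(0)=0$. By (8), each $G_i(t)$ is centered Gaussian with variance at most $b^2$. Define
$$\zeta_i=\frac bm\exp\Big(-\frac mb(G_i+3bm)\Big),\qquad F_i=G_i+3bm+\zeta_i .$$
The inequality $x+e^{-x}>0$ shows that $F_i>0$. The Gaussian moment formula gives
$$\|\zeta_i\|_{L^4}\le\frac bm\,e^{-m^2}\le\frac{b\mu}{m\eta}.$$

Let $D=\tilde R-F$. We have $\Lambda\mathbf 1=-\mu\mathbf 1$, and $\zeta_i$ is convex in $G_i$. Dropping the two resulting nonpositive drift terms gives
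$$dD_i\le\big((\Lambda D)_i+\varphi_i\big)dt+\psi_i\,dB+d\tilde L_i,$$
where
$$\varphi_i=(\Lambda\zeta)_i+\frac mb\,\zeta_i\,(\Lambda G)_i,\qquad \psi_i=\frac mb\,\zeta_i\,g\,(PA)_i .$$
The absolute row sums of $\Lambda$ are at most $3\eta$, so $\|(\Lambda G)_i\|_{L^4}\le4\eta b$. Hence $\|\varphi_i\|_{L^2}\le7\mu b$. Since $\bar s^2\le\eta b^2$ and $\mu\le\eta$, we also have $E|\psi_i|^2\le\mu b^2$.

The process $\tilde L_i$ increases only when $D_i=-F_i<0$, so it does not affect $(D_i^+)^2$. Put $w_i=E(D_i^+)^2$, so that $w(0)=0$. By (5) and $2D_i^+\varphi_i\le\mu(D_i^+)^2+\varphi_i^2/\mu$,
$$\dot w\le(P-I)w-\mu w+50\mu b^2\mathbf 1 .$$
Now (6) gives $w_i\le50b^2$. Therefore $E\tilde R_i\le EF_i+\sqrt{w_i}\le12\,bm\le CK\,\Omega_\eta(\lambda)$. ∎

### Proof of Proposition 1

The four cases are exclusive and exhaustive, because $v=0$ means that $\pi$ can be hedged.

The matrices $\operatorname{diag}(\chi)\,s\,\operatorname{diag}(\chi)$ form a compact set, on which $\sum_i\Delta_i$ vanishes exactly on $\mathcal A$. So if a continuous function $h$ exceeds a number $h_0$ on $\mathcal A$, then on the whole set
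$$h(A)\ge h_0-C\sum_i\Delta_i. \tag{9}$$

*Lower bounds.* Take a policy with waste at most $\delta$, and let $\lambda\le1$. Lemma 2 with $\ell=\pi$, $\eta=0$ and $\iota=\max_i(1-\chi_i)$ gives
$$\big\langle|\pi^\top A|^2\big\rangle\le C\big(\lambda x^2+\lambda+\hat u/x\big)\qquad\text{for all }x>0. \tag{10}$$

In case (iv), the left side is at least $c-C\delta$ by (9). Taking $x$ to be a small multiple of $\lambda^{-1/2}$ gives $\hat u\ge c\lambda^{-1/2}$ for small $\lambda$.

In case (ii), apply (9) to $h=\sum_i|(PA)_i|^2$. Apply Lemma 2 to each $R_i$, with $\eta=1$ and $\iota=1-\chi_i$. This gives $c-C\delta\le C(x^2+\lambda+\hat u/x)$, and a small constant $x$ yields $\hat u\ge c$.

In case (iii), adding a large multiple of $\pi$ to $\ell$ and rescaling, we may assume that $\ell$ is a probability vector. Choose $\gamma\in(0,1]$ such that $|\ell^\top PA|^2+|\pi^\top A|^2>2\gamma^2$ on $\mathcal A$. By (9), and by (10) with $x=\lambda^{-1/3}$,
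$$\big\langle\mathbb 1_{|\ell^\top PA|<\gamma}\big\rangle\le\gamma^{-2}\Big\langle|\pi^\top A|^2+C\sum_i\Delta_i\Big\rangle\le C\lambda^{1/3}(1+\hat u).$$
Apply Lemma 4 with $\eta=1$, $K=\bar s/\min_i\pi_i$ and
$$Y=\ell^\top R,\qquad H=\frac{\pi^\top R}{\min_i\pi_i},\qquad J=\frac{\pi^\top L}{\min_i\pi_i}.$$
Its hypotheses hold because $H\ge\max_iR_i$ and $H$ has nonpositive drift. Lemma 3 gives $\langle H\rangle\le C(1+\hat u)$ and $\langle\dot J\rangle\le C\sqrt\lambda$. Hence $e^{-C\hat u^2}\le C\lambda^{1/3}(1+\hat u)$, so $\hat u^2\ge c\log(1/\lambda)$ for small $\lambda$.

*Upper bounds.* In case (i), a constant $A$ with $PA=0$ keeps $R=0$. Case (iv) follows from Lemma 5(a). In case (iii), choose $A\in\mathcal A$ with $\pi^\top A=0$. Since $e^{t(P-I)}\to\mathbf 1\pi^\top$ exponentially fast, (8) holds with $\eta=1$ and some $K$, and Lemma 5(b) applies.

For case (ii), write $x^\circ=x-(\pi^\top x)\mathbf 1$, and define a symmetric matrix $M$ by
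$$\Phi(x)=x^\top Mx=\int_0^\infty\big|e^{t(P-I)}x^\circ\big|^2dt .$$
Then $\Phi(x)\asymp|x^\circ|^2$, $M\mathbf 1=0$ and $2x^\top M(P-I)x=-|x^\circ|^2$. For any $\mathcal A$-valued process $A$, the process $G$ of Lemma 1(b) therefore satisfies
$$d\Phi(G)\le\big(C-c\,\Phi(G)\big)dt+dN,\qquad dN=2G^\top MPA\,dB .$$
Thus $E|G^\circ(t)|^2\le C$. Integrating from the last time at which $\Phi(G)\le C/c$ gives $\sup_{\tau\le t}\Phi(G(\tau))\le C/c+2\sup_{\tau\le t}|N(\tau)|$. By Doob's inequality,
$$E\sup_{\tau\le t}|G^\circ(\tau)|\le C\Big(1+\big(EN(t)^2\big)^{1/4}\Big). \tag{11}$$

For each $\ell$, let $A[\ell]$ be the lexicographically first matrix in $\mathcal A$ that hedges $\pi$ and $\ell$. This choice is Borel, since the admissible pairs $(\ell,A)$ form a closed set with nonempty compact sections. Employ everyone and use
$$A(t)=A[MG(t')],\qquad t'=r\lfloor t/r\rfloor.$$
Then $\pi^\top G=0$, so $G=G^\circ$ and $E|G(t)-G(t')|^2\le Cr$. Moreover $dN=2(G(t)-G(t'))^\top MPA\,dB$, so $EN(t)^2\le Crt$. Lemma 1(b) and (11) give $ER_i(t)\le C(1+(rt)^{1/4})$. Hence $\hat u\le C$, with zero waste.

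*The limit.* Employ everyone under a constant $A\in\mathcal A$ with $|\pi^\top A|=v$. Then $\pi^\top G$ is $v$ times a standard Brownian motion, $EG=0$, and $EN(t)^2\le Ct$. By Lemma 1(b), (11) and the reflection principle,
$$ER_i(t)\le vE|B_1(t)|+C(1+t^{1/4}).$$
Since $\langle|B_1|\rangle=(2r)^{-1/2}$, the upper limit of $\sqrt{2r}\,\omega$ is at most $v$.

For the lower limit we may assume $v>0$. Take any policy with waste at most $\delta$, fix $v'\in(0,v)$, and put
$$Z=\pi^\top R,\qquad k=\sqrt{2r}/v',\qquad \phi(z)=z+(e^{-kz}-1)/k.$$
Then $0\le\phi'\le1$ and $\phi''=ke^{-kz}$. By (4), (9) and Lemma 3, with $C$ now depending on $v'$,
$$r\langle\phi(Z)\rangle\ge\frac rk\langle e^{-kZ}\rangle-Ck\delta-C\sqrt\delta .$$
For $\delta=o(r)$ this gives $\langle Z\rangle\ge v'/\sqrt{2r}-o(r^{-1/2})$.

Finally, (4) and Lemma 3 give
$$(I-P)\langle R\rangle=\langle\dot L\rangle-P\langle y\rangle-r\langle R\rangle=O(\sqrt\lambda).$$
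The kernel of $I-P$ consists of the constant vectors, so $\langle R_i\rangle=\langle Z\rangle+O(\sqrt\lambda)$ for each $i$. Since $u=R-y$, also $\hat u=\langle Z\rangle+O(\sqrt\lambda)$. Letting $v'\uparrow v$ completes the proof. ∎

### Proof of Proposition 2

(a) The case $n=1$ is immediate, so let $n\ge2$. The set $\{A^\top\pi:A\in\mathcal A\}$ is compact and convex. Its distance $v$ from the origin is therefore the positive part of $\max_{|x|=1}h(x)$, where
$$h(x)=\min_{A\in\mathcal A}\pi^\top Ax=\sum_i\pi_i\Big(x_i-\beta\sqrt{1-x_i^2}\Big).$$
The second equality holds because the off-diagonal part of each row ranges over a ball of radius $\beta$. Coordinate vectors give $v\ge\pi_*-\beta(1-\pi_*)$.

For the reverse bound we may assume $x\ge0$. Let $x_k$ be the largest coordinate and $x'$ the second largest. Then $\sqrt{1-x_k^2}\ge x'$, and $\sqrt{1-x_i^2}\ge x_k$ for $i\ne k$. Hence
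$$h(x)\le\pi_k(x_k-\beta x')+(1-\pi_k)(x'-\beta x_k)=(x_k-x')\big(\pi_k-\beta(1-\pi_k)\big)+(1-\beta)x' .$$
Since $\beta\ge1$, this is at most $(\pi_*-\beta(1-\pi_*))^+$.

(b) For nonnegative $A\in\mathcal A$ we have $(\pi^\top A)_j\ge\pi_j$, with equality for $A=I$.

(c) If $\ell^\top$ is the first row of $P^{-1}$, then $\ell^\top PA=A_1\ne0$ for every $A\in\mathcal A$. ∎

### Proof of Proposition 3

*Upper bounds.* For $\theta=0$, use Lemma 5(a). For $\theta>0$, it suffices to verify (8) with $\eta=\theta$.

In (a), the matrix $A=I-Q$ has unit diagonal and squared row norms at most $2$. The probability row vector $p(t)=P_ie^{t(Q-I)}$ satisfies
$$\frac d{dt}|p|^2=|pQ|^2-|p|^2-|p(I-Q)|^2\le-|pA|^2,$$
because a doubly stochastic matrix is a Euclidean contraction. Since $(e^{t(P-I)}PA)_i=p(\theta t)A$, the integral in (8) is at most $1/\theta$.

In (b), choose an integer $k\ge1$ with $1+(1+1/k)^2+1/k^2\le\bar s^2$, and let
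$$A^0=I-\Big(1+\frac1k\Big)Q+\frac1kQ^{k+1}=(I-Q)^2\sum_{j=0}^{k-1}\Big(1-\frac jk\Big)Q^j .$$
Its diagonal entries are at least $1$. Divide each column by its diagonal entry to obtain $A$. Each off-diagonal entry of $A^0$ is a difference of two nonnegative terms, so its square is at most the sum of their squares. The choice of $k$ therefore gives $A\in\mathcal A$.

Let $\|\cdot\|$ be the maximum absolute row sum. Differentiating the Poisson series of $e^{t(Q-I)}$ gives
$$\big\|e^{t(Q-I)}(I-Q)\big\|\le\sum_{j\ge0}e^{-t}\frac{t^j}{j!}\Big|\frac jt-1\Big|\le t^{-1/2}.$$
This norm is also at most $2$. Using both bounds twice, at time $\theta t/2$, gives
$$\big|(e^{t(P-I)}PA)_i\big|\le k\min\{4,\,2/(\theta t)\}.$$
The integral in (8) is thus at most $16k^2/\theta$.

*Lower bound without the logarithm.* Take a policy with waste at most $\delta$. In (a), put $2\gamma=1-\theta_0(1+\beta)$. For $j\ne i$, the cap and $\beta\ge1$ give
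$$|A_{ji}|\le\big(\beta^2+1-A_{jj}^2\big)^{1/2}\le\beta+\sqrt{\Delta_j}.$$
Hence $(PA)_{ii}\ge2\gamma-\sqrt{(P\Delta)_i}$, and balance gives $\sum_i(P\Delta)_i=\sum_i\Delta_i$. In (b), put $2\gamma=1-\theta_0(1+\bar s)$, so that $(PA)_{ii}\ge2\gamma-\sqrt{\Delta_i}$. In both cases,
$$\frac1n\sum_i\big\langle\mathbb 1_{|(PA)_i|<\gamma}\big\rangle\le\frac{\delta}{\gamma^2}. \tag{12}$$

Apply Lemma 2 to $R_i$, with $\eta=\theta$ and $\iota=1-\chi_i$, and average over $i$. Together with (12), this gives
$$\gamma^2-\delta\le2(\theta+\lambda)x^2+2\bar s^2(\delta+\hat u/x).$$
Choose $\delta_0=\gamma^2/(4+8\bar s^2)$ and $x^2=\gamma^2/(8(\theta+\lambda))$. Then $\hat u\ge\gamma^2x/(4\bar s^2)$, that is,
$$(\theta+\lambda)\,\hat u^2\ge c. \tag{13}$$
This proves (b), and it proves (a) when $\theta\le\lambda$.

*The logarithm.* Let $Q$ be balanced and $\lambda<\theta$. The matrix $\Gamma=\sum_{j\ge0}2^{-j-1}Q^j$ is doubly stochastic. Entrywise, it satisfies
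$$4\Gamma\ge I,\qquad 4\Gamma\ge Q,\qquad \Gamma(Q-I)=\Gamma-I\le\Gamma .$$
The drift of $R$ is at most $\theta(Q-I)R$. So for each $i$, Lemma 4 applies with $\eta=\theta$, $K=4\bar s$ and
$$Y=R_i,\qquad H=H_i=4(\Gamma R)_i,\qquad J=J_i=4(\Gamma L)_i .$$
Lemma 3 with uniform $\pi$ gives
$$\frac1n\sum_i\langle\dot J_i\rangle\le4\bar s\sqrt\lambda,\qquad \frac1n\sum_i\langle H_i\rangle\le4(\hat u+\bar s).$$
In particular, $\langle H_i\rangle\le8(\hat u+\bar s)$ for at least half of the workers. Averaging Lemma 4 over $i$ and using (12), we obtain
$$c\,e^{-C\theta\hat u^2}\le4\bar s\sqrt{\lambda/\theta}+\delta/\gamma^2\le C\sqrt{\lambda/\theta}.$$
Thus $\log(2+\theta/\lambda)\le C(1+\theta\hat u^2)$. By (13), the right side is at most $C(\theta+\lambda)\hat u^2$, which proves (a). ∎

### Proof of Proposition 4

In units of $S$, the loss of a policy is $\hat\Delta+\varepsilon\hat u$, where $\hat u$ is the normalized rent. The function $\Omega_\theta$ is decreasing. It satisfies $\Omega_\theta(\lambda)\le\lambda^{-1/2}$, and $\Omega_\theta(k\lambda)\ge\Omega_\theta(\lambda)/k$ for $k\ge1$.

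(a) Choose $\delta=\varepsilon/\sqrt{\theta+\lambda_*}\le\varepsilon^{2/3}$. At least one of $r$ and $\varepsilon^{2/3}$ is at least $\lambda_*/2$, so
$$r+\delta\ge\frac{\lambda_*}{3\sqrt{1+\theta/\lambda_*}} .$$
It follows that $\theta+r+\delta\ge(\theta+\lambda_*)/5$ and $2+\theta/(r+\delta)\le(2+\theta/\lambda_*)^3$. Hence $\Omega_\theta(r+\delta)\le C\,\Omega_\theta(\lambda_*)$. Also $\delta\le C\varepsilon\,\Omega_\theta(\lambda_*)$. The short-time policy of Proposition 3(a) therefore has a loss of at most $C_1\varepsilon\,\Omega_\theta(\lambda_*)$, for some constant $C_1$.

Conversely, consider any policy whose loss is at most $2C_1\varepsilon\,\Omega_\theta(\lambda_*)$. These include all nearly optimal policies. Its waste is at most $2C_1\varepsilon^{2/3}$, which is below $\delta_0$ when $\varepsilon_0$ is small. Proposition 3(a) gives
$$\hat u\ge c\,\Omega_\theta\big(r+2C_1\varepsilon^{2/3}\big)\ge c\,\Omega_\theta(\lambda_*).$$
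Since the loss is at least $\varepsilon\hat u$, this proves (3).

(b) For small $\lambda$, the orders in cases (iii) and (iv) are those of $\Omega_1(\lambda)$ and $\Omega_0(\lambda)$. The proof of (a) applies with Proposition 1 in place of Proposition 3. In case (ii), choosing $\delta=0$ gives a loss of at most $C\varepsilon$. Any policy whose loss is at most $2C\varepsilon$ has small waste, and hence $\hat u\ge c$. Case (i) is immediate.

A policy under which $A\ge0$ almost everywhere is a policy for the set of nonnegative matrices in $\mathcal C_{\bar s}$. By Proposition 2(b), that set falls under case (iv), so the loss is at least $c\,\varepsilon\lambda_*^{-1/2}$. In cases (i) to (iii), this exceeds twice the optimal loss when $\lambda_*$ is small.

(c) Choosing $\delta=0$ in (2) and using Proposition 1 bounds the optimal loss by $(v+o(1))\,\varepsilon/\sqrt{2r}$. Since $v\le1$, it remains to consider policies with a loss of at most $\varepsilon/\sqrt r$. Their waste is at most $\varepsilon/\sqrt r=o(r)$. By the limit in Proposition 1, their rent is at least $(v-o(1))/\sqrt{2r}$. Finally, $S\varepsilon/\sqrt{2r}=\sigma\kappa/\sqrt{2\rho}$ in the original units. ∎
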